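\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{{\bm y}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for\\ Simulator Calibration with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Kisamori, Kanagawa and Yamazaki for kernel-based simulator calibration under covariate shift.
The theorem bounds the error of an estimated posterior kernel mean in terms of the number $m$ of simulations.
Our proof reads both the variance and the bias off the linear system that defines the estimator, and needs no spectral decomposition, resolvent estimate or exponential concentration inequality.
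It gives a finite-sample bound that implies the original rate without the eigenvalue assumption, and the faster rate $m^{-1/3}$ for a smaller regularization constant.
We also show that the identifiability assumption of the theorem forces the simulator to fit the data exactly, and we find the limit of the estimator when that assumption is dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A computer simulator is useful for prediction only after its parameters have been fitted to observations, a task known as {\em calibration} \citep{KenHag01}.
Predictions are often wanted at inputs distributed differently from the observed ones.
This is {\em covariate shift}, and the usual remedy is to weight the observations by a density ratio \citep{Shi00}.
\citet{KisKanYam20} put these weights into the kernel of Kernel Approximate Bayesian Computation \citep[Kernel ABC;][]{NakFukMan13,FukSonGre13}.
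From $m$ simulations and a regularization constant $\varepsilon$, their method estimates the kernel mean of a posterior distribution on the parameters.

This note concerns their main result \citep[Theorem 2]{KisKanYam20}.
It assumes an identifiability condition, a range condition, and that the eigenvalues of a covariance operator are $O(i^{-b})$ for some $b>1$.
It concludes that the error is $O_p(m^{-b/(1+4b)})$ when $\varepsilon$ is proportional to $m^{-b/(1+4b)}$.

The original proof follows \citet[Theorem 1.3.2]{Fuk15} in placing a regularized population estimator between the estimator and its target.
This creates two tasks.
The first is to compare the empirical and population estimators.
It is handled by a resolvent identity, the factorization theorem of \citet{Bak73}, a concentration lemma of \citet{Fuk15}, and the effective-dimension bound of \citet{CapDev07}.\footnote{The bound printed for this step contains $\varepsilon^{-3/2}m^{-1/2}$, which for $b>1$ exceeds the term $\varepsilon^{-1-1/(2b)}m^{-1/2}$ that is kept. The surrounding text suggests a misprint for $\varepsilon^{-3/2}m^{-1}$. Nothing here depends on that step.}
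The second is to compare the population estimator with the target.
It is handled by a projection argument that uses the spectral theorem and the universality of the Gaussian kernel, followed by an eigenfunction expansion in a tensor-product space.

Other analyses of conditional mean embeddings pass through the same intermediate object: see \citet{SinSahGre19}, who extend \citet{SmaZho07}, and more recently \citet{LiMeuMolGre22} and \citet[Theorem 3.3]{MohZheZhu26}.
The Smale--Zhou argument can shorten the first task, once a Hilbert--Schmidt conditional mean operator has been constructed, but it still compares two resolvents and leaves the second task in place.
The rate stated by \citet[Theorem 2]{SinSahGre19} is at best $m^{-1/6}$, whereas $b/(1+4b)>1/5$.
The earlier bound $O_p((m\varepsilon)^{-1/2}+\varepsilon^{1/2})$ of \citet{SonHuaSmoFuk09} has a different hypothesis, and its second term is too large for the above choice of $\varepsilon$.

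Our proof has no intermediate estimator, so neither task arises.
The weights of Kernel ABC approximate the feature vector of the data by a combination of simulated feature vectors.
The linear system defining them says that the residual of this approximation, evaluated at the $j$-th simulation, is $m\varepsilon$ times the $j$-th weight.
This identity bounds the weights, and hence the variance.
It also shows that the empirical covariance operator maps the residual to a vector of norm at most $\varepsilon$, which bounds the bias.
The only further tools are the additivity of variances and the inequalities of Cauchy--Schwarz and Markov.

The closest argument we know is that of \citet[Lemma 1]{TuoZou24}, who express the conditional bias and variance of scalar kernel ridge regression through the same residual; see also \citet{HirMalZub19} for the view of ridge regression as a weighting method.
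Tuo and Zou then derive rates for the residual in Sobolev spaces, using a comparison of empirical and $L_2$ norms.
Writing the squared bias as a quadratic form in a conditional expectation of the kernel is also known \citep{FukSonGre13,Fuk15,KisKanYam20}, and the second-moment bound we use for empirical covariance operators is standard.
Our contribution is the observation that, when these are combined, the residual need not be shown to be small at all: it is enough that its norm is at most one.

Sec.~\ref{sec:background} fixes the notation, and Sec.~\ref{sec:method} recalls the estimator.
Sec.~\ref{sec:theory} states the results, and Sec.~\ref{sec:example} works out an example that shows their limits.
The complete proofs are in the Appendix.

\section{Background}
\label{sec:background}

The setting is that of \citet{KisKanYam20}, with somewhat lighter notation.

\subsection{Calibration with Importance Weights}

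The data are inputs $X_1,\dots,X_n$ and outputs $Y^n=(Y_1,\dots,Y_n)\in\R^n$, and they are held fixed throughout.
Each input has an importance weight $\beta(X_i)$, the ratio of the test and training input densities at $X_i$.
We assume $0<\beta(X_i)<\infty$ for all $i$, so that
\[
|y|_\beta^2:=\sum_{i=1}^n\beta(X_i)\,y_i^2
\]
defines a norm $|\cdot|_\beta$ on $\R^n$.

The parameter space is a Borel set $\Theta\subset\R^{d_\Theta}$ with a prior $\pi$.
The simulator is a measurable real-valued function $r(x,\theta)$, and $r^n(\theta):=(r(X_1,\theta),\dots,r(X_n,\theta))$ is its output at the observed inputs.
The optimal output is $r^*:=r^n(\theta^*)$, where $\theta^*$ is any solution of
\begin{equation}\label{eq:wls}
\min_{\theta\in\supp(\pi)}|Y^n-r^n(\theta)|_\beta^2 .
\end{equation}

\subsection{Kernels and Kernel Means}

Let $k_\Theta$ be a bounded and continuous positive definite kernel on $\Theta$ with reproducing kernel Hilbert space (RKHS) $\cH_\Theta$, and put $\kappa:=\sup_\theta k_\Theta(\theta,\theta)$.
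The {\em kernel mean} of a probability measure $P$ on $\Theta$ is $\int k_\Theta(\cdot,\theta)\,dP(\theta)\in\cH_\Theta$.

On $\R^n$ we use the importance-weighted Gaussian kernel with a fixed bandwidth $\sigma>0$,
\begin{equation}\label{eq:kernel}
k(y,y'):=\exp\left(-|y-y'|_\beta^2/(2\sigma^2)\right).
\end{equation}
We write $\cH$ for its RKHS and $\phi(y):=k(\cdot,y)$ for the feature vector of $y$.
Thus $\|\phi(y)\|=1$, and $f(y)=\langle f,\phi(y)\rangle$ for $f\in\cH$.
Norms and inner products without a subscript are those of the Hilbert space containing their arguments.
Both feature maps are bounded and continuous on separable spaces, so the expectations below exist as Bochner integrals.

\section{The Calibration Method}
\label{sec:method}

We recall the target (Sec.~\ref{sec:target}) and the estimator (Sec.~\ref{sec:kabc}) of \citet{KisKanYam20}.

\subsection{Target Kernel Mean}
\label{sec:target}

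Let $\vartheta\sim\pi$ and $\y:=r^n(\vartheta)$, and let $S:=r^n(\supp(\pi))$ be the set of attainable outputs.\footnote{\citet{KisKanYam20} identify $S$ with the support of the law of $\y$. The two sets can differ, and our proofs hold for either. They use only that $\y\in S$ almost surely and that $S$ lies in the closure of $r^n(\supp(\pi))$.}
Fix a version $P_\pi(\cdot\,|\,y)$ of the conditional distribution of $\vartheta$ given $\y=y$, and denote its kernel mean by
\[
\mu_y:=\int k_\Theta(\cdot,\theta)\,dP_\pi(\theta\,|\,y),\qquad y\in S.
\]
The target is $\mu_{r^*}$, the kernel mean of the posterior given the optimal output.

\subsection{The Kernel ABC Estimator}
\label{sec:kabc}

Draw $\theta_1,\dots,\theta_m$ independently from $\pi$, and simulate $\y_j:=r^n(\theta_j)$.
Given $\varepsilon>0$, the estimator is
\[
\hat\mu:=\sum_{j=1}^m w_j\,k_\Theta(\cdot,\theta_j),
\]
where $w\in\R^m$ is the unique solution of the linear system
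\begin{equation}\label{eq:system}
\sum_{\ell=1}^m k(\y_j,\y_\ell)\,w_\ell+m\varepsilon\,w_j=k(\y_j,Y^n),\qquad j=1,\dots,m.
\end{equation}
In \citet{KisKanYam20}, $\hat\mu$ and $\mu_{r^*}$ are written $\hat\mu_{\Theta|r^*}$ and $\mu_{\Theta|r^*}$.

\section{Theoretical Analysis}
\label{sec:theory}

The covariance operator of $\y$ and its empirical version are the self-adjoint operators on $\cH$ given by
\[
Cf:=\E[f(\y)\,\phi(\y)],\qquad \hat Cf:=\frac1m\sum_{j=1}^m f(\y_j)\,\phi(\y_j).
\]
The conditions on $\beta$ and $k_\Theta$ from Sec.~\ref{sec:background} remain in force.
They are hypotheses of the original theorem, as are the two assumptions below.

\subsection{Projection and Exact Fit}

Let $\cH_\y$ be the closed linear span of $\{\phi(y)\mid y\in S\}$ in $\cH$, and let $h^*$ be the orthogonal projection of $\phi(Y^n)$ onto $\cH_\y$.
The identifiability condition is the following.

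\begin{assumption}\label{as:ident}
$h^*=\phi(z)$ for some $z\in S$.
\end{assumption}

This condition was introduced to cover data outside $S$.
However, it asks that the projection of a unit vector be a unit vector, and that happens only when the projection does not move it.

\begin{lemma}\label{lem:fit}
Under Assumption \ref{as:ident}, $Y^n\in S$ and $r^*=Y^n$.
\end{lemma}

In particular, Theorem 1 of \citet{KisKanYam20}, which replaces $Y^n$ by $r^*$ in the population estimator, is immediate.

\subsection{Convergence Rate}

For an independent copy $(\vartheta',\y')$ of $(\vartheta,\y)$, define
\[
G(y,y'):=\E[k_\Theta(\vartheta,\vartheta')\mid \y=y,\ \y'=y']=\langle\mu_y,\mu_{y'}\rangle,\qquad y,y'\in S.
\]
The tensor product $\cH\otimes\cH$ is the RKHS on $\R^n\times\R^n$ in which $F(y,y')=\langle F,\phi(y)\otimes\phi(y')\rangle$.
The self-adjoint operator $C\otimes C$ acts on it by $f\otimes g\mapsto Cf\otimes Cg$.

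\begin{assumption}\label{as:range}
$G\in\mathrm{Range}(C\otimes C)$; that is, there is $\xi\in\cH\otimes\cH$ such that $G=(C\otimes C)\xi$ on $S\times S$.
\end{assumption}

The equality is pointwise, as in the original proof, which evaluates it at $(r^*,r^*)$.
An almost-everywhere reading would leave the target $\mu_{r^*}$ undetermined unless $r^*$ is an atom of $\y$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:ident} and \ref{as:range}, for every $m\ge1$ and $\varepsilon>0$,
\begin{equation}\label{eq:bound}
\E\,\|\hat\mu-\mu_{r^*}\|^2\le\frac{\kappa}{2m\varepsilon}+\|\xi\|\left(\varepsilon^2+\frac1m\right).
\end{equation}
Consequently, if $\varepsilon=c\,m^{-a}$ with constants $c>0$ and $0<a\le1/3$, then
\[
\|\hat\mu-\mu_{r^*}\|=O_p(m^{-a})\qquad(m\to\infty).
\]
\end{theorem}

Since $0<b/(1+4b)<1/4$ for every $b>1$, the choice $a=b/(1+4b)$ gives Theorem 2 of \citet{KisKanYam20}, with the same regularization constant and the same rate.
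Their hypothesis on the eigenvalues of $C$ is not needed.
The choice $a=1/3$ gives a faster rate than any value of $b$ does.

\subsection{Data Outside the Range of the Simulator}

By Lemma \ref{lem:fit}, neither Theorem \ref{thm:main} nor the original theorem applies when $Y^n\notin S$.
Our argument, however, uses the exact fit only to identify the limit of the estimator.
For general data it gives the same bound around a linear extension of the conditional kernel means.

\begin{theorem}\label{thm:general}
Under Assumption \ref{as:range} alone, there is a unique bounded linear operator $A:\cH_\y\to\cH_\Theta$ with $A\phi(y)=\mu_y$ for all $y\in S$.
For every $Y^n\in\R^n$, the conclusions of Theorem \ref{thm:main} hold with $Ah^*$ in place of $\mu_{r^*}$.
\end{theorem}

\section{Example}
\label{sec:example}

{\bf Setting.}
Let $\Theta=\{\theta_0\}$ and $k_\Theta\equiv1$, so that $\cH_\Theta=\R$.
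Then $S=\{r^*\}$ with $r^*=r^n(\theta_0)$, and $\mu_{r^*}=1$.
The operator $C$ is the orthogonal projection onto the span of $\phi(r^*)$.
Hence Assumption \ref{as:range} holds with $\xi=\phi(r^*)\otimes\phi(r^*)$, and the eigenvalue hypothesis holds for every $b$.
The solution of \eqref{eq:system} is $w_j=k(r^*,Y^n)/(m+m\varepsilon)$, so
\[
\hat\mu=\frac{k(r^*,Y^n)}{1+\varepsilon}.
\]

\noindent{\bf Results.}
If $Y^n=r^*$, then Assumption \ref{as:ident} holds and the error equals $\varepsilon/(1+\varepsilon)$.
Thus, for each schedule $\varepsilon=c\,m^{-a}$ in Theorem \ref{thm:main}, the order $m^{-a}$ cannot be improved in general.
If $Y^n\ne r^*$, then $\hat\mu\to k(r^*,Y^n)<1=\mu_{r^*}$ as $\varepsilon\to0$.
Thus Assumption \ref{as:ident} cannot be deleted from Theorem \ref{thm:main}, and the change of target in Theorem \ref{thm:general} is necessary.

\begin{thebibliography}{99}

\bibitem[Baker(1973)]{Bak73}
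Baker, C.~R. (1973).
Joint measures and cross-covariance operators.
{\em Transactions of the American Mathematical Society}, 186:273--289.

\bibitem[Caponnetto and De~Vito(2007)]{CapDev07}
Caponnetto, A. and De~Vito, E. (2007).
Optimal rates for the regularized least-squares algorithm.
{\em Foundations of Computational Mathematics}, 7:331--368.

\bibitem[Fukumizu(2015)]{Fuk15}
Fukumizu, K. (2015).
Nonparametric Bayesian inference with kernel mean embedding.
In {\em Modern Methodology and Applications in Spatial-Temporal Modeling}. Springer.

\bibitem[Fukumizu et~al.(2013)]{FukSonGre13}
Fukumizu, K., Song, L., and Gretton, A. (2013).
Kernel Bayes' rule: Bayesian inference with positive definite kernels.
{\em Journal of Machine Learning Research}, 14:3753--3783.

\bibitem[Hirshberg et~al.(2019)]{HirMalZub19}
Hirshberg, D.~A., Maleki, A., and Zubizarreta, J.~R. (2019).
Minimax linear estimation of the retargeted mean.
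arXiv:1901.10296.

\bibitem[Kennedy and O'Hagan(2001)]{KenHag01}
Kennedy, M.~C. and O'Hagan, A. (2001).
Bayesian calibration of computer models.
{\em Journal of the Royal Statistical Society, Series B}, 63:425--464.

\bibitem[Kisamori et~al.(2020)]{KisKanYam20}
Kisamori, K., Kanagawa, M., and Yamazaki, K. (2020).
Simulator calibration under covariate shift with kernels.
In {\em International Conference on Artificial Intelligence and Statistics}. arXiv:1809.08159.

\bibitem[Li et~al.(2022)]{LiMeuMolGre22}
Li, Z., Meunier, D., Mollenhauer, M., and Gretton, A. (2022).
Optimal rates for regularized conditional mean embedding learning.
In {\em Advances in Neural Information Processing Systems}. arXiv:2208.01711.

\bibitem[Mohammadi et~al.(2026)]{MohZheZhu26}
Mohammadi, M., Zheng, Q., and Zhu, R. (2026).
Vector-valued distributional reinforcement learning policy evaluation: A Hilbert space embedding approach.
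arXiv:2601.18952.

\bibitem[Nakagome et~al.(2013)]{NakFukMan13}
Nakagome, S., Fukumizu, K., and Mano, S. (2013).
Kernel approximate Bayesian computation in population genetic inferences.
{\em Statistical Applications in Genetics and Molecular Biology}, 12:667--678.

\bibitem[Shimodaira(2000)]{Shi00}
Shimodaira, H. (2000).
Improving predictive inference under covariate shift by weighting the log-likelihood function.
{\em Journal of Statistical Planning and Inference}, 90:227--244.

\bibitem[Singh et~al.(2019)]{SinSahGre19}
Singh, R., Sahani, M., and Gretton, A. (2019).
Kernel instrumental variable regression.
In {\em Advances in Neural Information Processing Systems}. arXiv:1906.00232.

\bibitem[Smale and Zhou(2007)]{SmaZho07}
Smale, S. and Zhou, D.-X. (2007).
Learning theory estimates via integral operators and their approximations.
{\em Constructive Approximation}, 26:153--172.

\bibitem[Song et~al.(2009)]{SonHuaSmoFuk09}
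Song, L., Huang, J., Smola, A., and Fukumizu, K. (2009).
Hilbert space embeddings of conditional distributions with applications to dynamical systems.
In {\em International Conference on Machine Learning}.

\bibitem[Tuo and Zou(2024)]{TuoZou24}
Tuo, R. and Zou, L. (2024).
Asymptotic theory for linear functionals of kernel ridge regression.
arXiv:2403.04248.

\end{thebibliography}

\newpage
\appendix

\begin{center}
{\bf\Large Supplementary Materials}
\end{center}

\section{Proofs}

Secs.~\ref{app:lemma} and \ref{app:main} together form the whole proof of the main theorem.

\subsection{Proof of Lemma \ref{lem:fit}}
\label{app:lemma}

\begin{proof}
Since $h^*=\phi(z)$ is an orthogonal projection of $\phi(Y^n)$, we have $k(Y^n,z)=\langle\phi(Y^n),h^*\rangle=\|h^*\|^2=1$.
By \eqref{eq:kernel}, $Y^n=z\in S$.
The minimum in \eqref{eq:wls} is therefore zero, and $r^*=Y^n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
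\label{app:main}

We twice use that variances add.
For independent bounded random vectors $Z_1,\dots,Z_m$ in a separable Hilbert space, the cross terms have mean zero, and so
\begin{equation}\label{eq:var}
\E\Big\|\sum_j(Z_j-\E Z_j)\Big\|^2=\sum_j\E\|Z_j-\E Z_j\|^2\le\sum_j\E\|Z_j\|^2.
\end{equation}

\begin{proof}
Put
\[
v:=\sum_j w_j\,\phi(\y_j),\qquad u:=\phi(Y^n)-v.
\]
The system \eqref{eq:system} says that $u(\y_j)=m\varepsilon w_j$ for every $j$.
Substituting this into the definition of $\hat C$, and into the cross term $\langle u,v\rangle=\sum_j w_j\,u(\y_j)$ of $\|u+v\|^2=1$, gives
\begin{equation}\label{eq:key}
\hat Cu=\varepsilon v,\qquad \|u\|^2+\|v\|^2+2m\varepsilon\sum_j w_j^2=1.
\end{equation}

Condition on $\y_1,\dots,\y_m$, and write $\E'$ for the conditional expectation.
The weights are then constants, and the vectors $k_\Theta(\cdot,\theta_j)$ are independent with means $\mu_{\y_j}$.
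Hence
\begin{equation}\label{eq:split}
\E'\|\hat\mu-\mu_{r^*}\|^2
=\E'\Big\|\sum_j w_j\big(k_\Theta(\cdot,\theta_j)-\mu_{\y_j}\big)\Big\|^2
+\Big\|\mu_{r^*}-\sum_j w_j\,\mu_{\y_j}\Big\|^2.
\end{equation}

\noindent{\bf The variance term.}
By \eqref{eq:var} and \eqref{eq:key}, the first term is at most $\kappa\sum_j w_j^2\le\kappa/(2m\varepsilon)$.

\medskip
\noindent{\bf The bias term.}
Assumption \ref{as:range} says that $\langle\mu_y,\mu_{y'}\rangle=\langle\xi,C\phi(y)\otimes C\phi(y')\rangle$ for $y,y'\in S$.
By bilinearity, every finite sum $f=\sum_\ell\alpha_\ell\,\phi(z_\ell)$ with $z_\ell\in S$ therefore satisfies
\begin{equation}\label{eq:range}
\Big\|\sum_\ell\alpha_\ell\,\mu_{z_\ell}\Big\|^2=\langle\xi,Cf\otimes Cf\rangle\le\|\xi\|\,\|Cf\|^2.
\end{equation}
By Lemma \ref{lem:fit}, $u=\phi(r^*)-\sum_j w_j\,\phi(\y_j)$ is almost surely such a sum, so the second term of \eqref{eq:split} is at most $\|\xi\|\,\|Cu\|^2$.
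By \eqref{eq:key}, $Cu=\varepsilon v+(C-\hat C)u$ and $\|u\|^2+\|v\|^2\le1$.
With $\|\cdot\|_\HS$ denoting the Hilbert--Schmidt norm, the Cauchy--Schwarz inequality gives
\[
\|Cu\|^2\le\big(\varepsilon\|v\|+\|C-\hat C\|_\HS\,\|u\|\big)^2\le\varepsilon^2+\|C-\hat C\|_\HS^2.
\]
Finally, $\hat C$ is the average of the $m$ independent rank-one operators $f\mapsto\langle f,\phi(\y_j)\rangle\,\phi(\y_j)$, each with mean $C$ and Hilbert--Schmidt norm one.
So $\E\|C-\hat C\|_\HS^2\le1/m$ by \eqref{eq:var}.

\medskip
Taking expectations in \eqref{eq:split} proves \eqref{eq:bound}.
If $\varepsilon=c\,m^{-a}$ with $0<a\le1/3$, then $1-a\ge2a$, and the right side of \eqref{eq:bound} is $O(m^{-2a})$.
Markov's inequality gives the rate.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
Inequality \eqref{eq:range} uses only Assumption \ref{as:range}.
It shows that $\sum_\ell\alpha_\ell\,\phi(z_\ell)\mapsto\sum_\ell\alpha_\ell\,\mu_{z_\ell}$ is a well-defined bounded linear map on a dense subspace of $\cH_\y$.
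Its unique continuous extension $A$ satisfies $\|Af\|^2\le\|\xi\|\,\|Cf\|^2$ for all $f\in\cH_\y$.

Define $u$ and $v$ as before.
The function $\phi(Y^n)-h^*$ is orthogonal to $\cH_\y$, so it vanishes on $S$, and $C$ maps it to zero.
Hence, almost surely,
\[
\Big\|Ah^*-\sum_j w_j\,\mu_{\y_j}\Big\|^2=\|A(h^*-v)\|^2\le\|\xi\|\,\|C(h^*-v)\|^2=\|\xi\|\,\|Cu\|^2.
\]
This replaces the one step of Sec.~\ref{app:main} that used Lemma \ref{lem:fit}.
The rest of that proof applies unchanged with $Ah^*$ in place of $\mu_{r^*}$.
\end{proof}

\end{document}
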